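# A SHORT PROOF OF AN ERROR ESTIMATE IN LEARNING THEORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be a compact class of continuous functions whose entropy numbers in the uniform norm are $O(n^{-r})$, and let the residuals $f(x)-y$, $f\in W$, be uniformly bounded. Konyagin and Temlyakov proved that a regression function belonging to $W$ can be recovered from $m$ samples with squared $L_2$ error $O(m^{-2r/(1+2r)})$, outside an event of exponentially small probability. We give a self-contained proof of a few lines. It computes one exponential moment and quotes no concentration inequality. The constants are explicit, and one estimator serves all confidence levels. The same elementary inequality, combined with classical chaining, also gives their upper estimates for a regression function that need not belong to $W$.

## 1. Introduction

This paper concerns regression from random samples in the setting of Cucker and Smale [CS]. Let $X\subset\mathbb R^d$ be compact, let $Y\subset\mathbb R$ be a Borel set, and let $\rho$ be a Borel probability measure on $Z=X\times Y$. The data $z=(z_1,\dots,z_m)$, $z_i=(x_i,y_i)$, are drawn independently from $\rho$. We write $\operatorname{Prob}$ for $\rho^m$ and $E\xi$ for $\int_Z\xi\,d\rho$. The error and the empirical error of a function $f$ are
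$$
\mathcal E(f):=E(f(x)-y)^2,\qquad \mathcal E_z(f):=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .
$$
A minimizer of $\mathcal E_z$ over a class $V$, with ties broken in any measurable way, is denoted by $f_{z,V}$.

The regression function $f_\rho(x)$ is the conditional mean of $y$ given $x$. Let $\|\cdot\|$ be the norm of $L_2(\rho_X)$, where $\rho_X$ is the marginal of $\rho$ on $X$. Since $y-f_\rho(x)$ is orthogonal to functions of $x$,
$$
\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2. \tag{1.1}
$$

Throughout, $W$ is a compact subset of $\mathcal C(X)$. Its entropy number $\epsilon_n=\epsilon_n(W)$ is the least $\epsilon$ for which $W$ contains an $\epsilon$-net, in the uniform norm, of at most $2^n$ points. The minimum is attained by compactness, and we fix such a net $V_n\subset W$ for every $n$. For positive $D,r,M$ we consider the conditions
$$
\epsilon_n(W)\le Dn^{-r},\qquad n=1,2,\dots, \tag{1.2}
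$$
$$
|f(x)-y|\le M\quad\text{a.e., for every } f\in W. \tag{1.3}
$$

Our subject is the following result of Konyagin and Temlyakov. They also assume $|f|\le D$ for $f\in W$, which we shall not need.

**Theorem 1.1 [KT, Theorem 1.3].** *Suppose that (1.2) and (1.3) hold and that $f_\rho\in W$. There is an estimator $f_z$ such that, for $A\ge A_0(M,D,r)$,*
$$
\operatorname{Prob}\bigl\{\mathcal E(f_z)-\mathcal E(f_\rho)\le Am^{-\frac{2r}{1+2r}}\bigr\}\ge1-\exp\bigl(-c(M)Am^{\frac1{1+2r}}\bigr). \tag{1.4}
$$

Let us describe the known ways to this estimate. In [KT] the empirical error is minimized over a net that depends on $A$. The probabilistic work is done by a theorem quoted from [DKPT], which extends Theorem C\* of [CS].

The shortest earlier route known to us is Barron's argument for countable classes ([B]; see [N] for an exposition). It compares each function with $f_\rho$. A Bernstein-type inequality, a variance bound and a union bound give a uniform estimate of the excess error by its empirical counterpart. A second application of the Bernstein-type inequality gives the reverse estimate for a good approximant $g$ of $f_\rho$, and the two estimates are then combined.

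We compare $f$ directly with $g$ and bound only the probability that $f$ is selected. This strategy is the Cramér–Chernoff method as used by Mehta and Williamson [MW], whose work is the closest to ours. They assume that the class is stochastically mixable and bound the exponential moment by solving a moment problem. A net need not be stochastically mixable, since it can have two different points nearest to $f_\rho$. Exponential moments of loss differences are also central in Zhang [Z]. For Gaussian noise, Wang [Wa, Appendix C.6] treats finite nets by a single Gaussian integral.

The point of Section 2 is that the second moment of the loss difference need not be dominated by the absolute value of its mean. Both are controlled by $\|f-f_\rho\|^2$ and $\|g-f_\rho\|^2$, and after a fixed rescaling it suffices to add them in the inequality
$$
Ee^{\xi}\le1+E\xi+E\xi^2\le\exp(E\xi+E\xi^2),\qquad |\xi|\le1\ \text{ a.e.} \tag{1.5}
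$$
This inequality follows from the exponential series, because $\sum_{j\ge2}1/j!<1$. Bernstein's inequality, both deviation estimates and the step that combines them all drop out. The ingredients are classical, and our contribution is this shortcut.

Section 2 contains the entire proof of Theorem 1.1. Section 3 is a supplement, which derives from (1.5) the other principal upper estimate of [KT], where $f_\rho\in W$ is not assumed. The symbols $C(\cdot)$, $C_i(\cdot)$, $c(\cdot)$ stand for positive constants depending only on the parameters shown.

## 2. Estimating $\mathcal E(f_z)-\mathcal E(f_\rho)$

We prove Theorem 1.1 in the following explicit form.

**Theorem 2.1.** *Suppose that (1.2) and (1.3) hold and that $f_\rho\in W$. For $m\ge1$ put $k:=m^{1/(1+2r)}$, $n:=\lceil k\rceil$ and $f_z:=f_{z,V_n}$. Then (1.4) holds for all $A\ge6D^2+128M^2$, with $c(M)=1/(64M^2)$.*

*Proof.* Choose $g\in V_n$ with $b:=\|g-f_\rho\|\le Dk^{-r}$. Fix $f\in V_n$, put $a:=\|f-f_\rho\|$, and consider
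$$
\xi:=\frac{(g(x)-y)^2-(f(x)-y)^2}{16M^2}=\frac{(g(x)-f(x))(g(x)+f(x)-2y)}{16M^2}.
$$
By (1.3), $|\xi|\le1$ and $|\xi|\le|f-g|/(8M)$ a.e. Hence (1.1) and the triangle inequality give
$$
E\xi=\frac{b^2-a^2}{16M^2},\qquad E\xi^2\le\frac{(a+b)^2}{64M^2}\le\frac{a^2+b^2}{32M^2}.
$$
If $f_z=f$, then $\mathcal E_z(f)\le\mathcal E_z(g)$, that is, $\prod_i e^{\xi(z_i)}\ge1$. By Markov's inequality, independence and (1.5),
$$
\operatorname{Prob}\{f_z=f\}\le(Ee^\xi)^m\le\exp\Bigl(\frac{3mb^2-ma^2}{32M^2}\Bigr). \tag{2.1}
$$

By (1.1), the error bound in (1.4) fails exactly when the selected $f$ has $ma^2>Ak$. There are at most $2^n\le e^{2k}$ such functions, and $mb^2\le D^2k$. Summing (2.1) over them bounds the probability of failure by
$$
\exp\Bigl(\frac{(64M^2+3D^2-A)k}{32M^2}\Bigr)\le\exp\Bigl(-\frac{Ak}{64M^2}\Bigr).\qquad\square
$$

**Remark 2.1.** The derivation of (2.1) uses neither (1.2) nor the assumption $f_\rho\in W$. Thus, for every finite $V\subset\mathcal C(X)$ satisfying (1.3) and every $t>0$, with probability at least $1-e^{-t}$,
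$$
\|f_{z,V}-f_\rho\|^2\le3\min_{g\in V}\|g-f_\rho\|^2+\frac{32M^2(\ln|V|+t)}{m}.
$$
This is an inequality of the type obtained in [B].

## 3. Estimating $\mathcal E(f_z)-\mathcal E(f_W)$

We now drop the assumption $f_\rho\in W$. Let $f_W$ minimize $\mathcal E$ over $W$, and put $L_z(f):=\mathcal E(f)-\mathcal E_z(f)$. For $\eta>0$ let $p(\eta)$ be the probability that at least one of the inequalities
$$
\mathcal E(f_{z,W})-\mathcal E(f_W)\le\eta,\qquad|\mathcal E_z(f_{z,W})-\mathcal E(f_W)|\le2\eta
$$
fails. Write $\lambda:=\max(1,\ln(M/\eta))$.

**Theorem 3.1 [KT, Theorem 2.4].** *Suppose that (1.2) and (1.3) hold.*

*(i) If $r>1/2$, then $p(\eta)\le C(M,D,r)\exp(-c(M)m\eta^2)$.*

*(ii) If $r=1/2$ and $m(\eta/\lambda)^2\ge C_2(M,D)$, then*
$$p(\eta)\le C_1(M,D)\exp(-c(M,D)m(\eta/\lambda)^2).$$

*(iii) If $0<r<1/2$ and $m\eta^{1/r}\ge C_2(M,D,r)$, then*
$$p(\eta)\le C_1(M,D,r)\exp(-c(M,D,r)m\eta^{1/r}).$$

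In [KT], case (ii) is written with $\log(M/\eta)$ in place of $\lambda$. The two agree for $\eta\le M/e$, and Remark 3.1 shows that a truncation near $\eta=M$ is necessary.

The proof in [KT] treats convergent and divergent entropy sums separately. We obtain all three cases from one estimate. The method here is not new: it is the chaining of Kolmogorov and Dudley [Du], started at a level determined by the desired confidence, as in Dirksen [Di]. We first deduce from (1.5) a weak form of Hoeffding's inequality.

**Lemma 3.1.** *If $|h|\le B$ a.e. on $Z$ and $s>0$, then*
$$
\operatorname{Prob}\Bigl\{\Bigl|Eh-\frac1m\sum_{i=1}^mh(z_i)\Bigr|>2Bs\Bigr\}\le2e^{-ms^2}.
$$

*Proof.* The event is null if $B=0$ or $s\ge1$. Otherwise take $\xi=\pm sh/B$. By (1.5), $Ee^{\xi-E\xi}\le e^{s^2}$. For each sign, Markov's inequality gives
$$\operatorname{Prob}\Bigl\{\sum_i(\xi(z_i)-E\xi)>2ms^2\Bigr\}\le e^{-ms^2}.\qquad\square$$

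**Theorem 3.2.** *Suppose that (1.3) holds, and put $\Omega_m:=\sum_{i=1}^m\epsilon_i/\sqrt{im}$. For every positive $\eta\ge64M\Omega_m$,*
$$
p(\eta)\le\operatorname{Prob}\Bigl\{\sup_{f\in W}|L_z(f)|>\eta/2\Bigr\}\le11\exp\Bigl(-\frac{m\eta^2}{256M^4}\Bigr). \tag{3.1}
$$

*Proof.* If $|\mathcal E-\mathcal E_z|\le\eta/2$ on $W$, then the minima $\mathcal E(f_W)$ and $\mathcal E_z(f_{z,W})$ differ by at most $\eta/2$. Consequently $\mathcal E(f_{z,W})\le\mathcal E(f_W)+\eta$. This gives the first inequality.

For the second, put $n:=\lfloor m\eta^2/(64M^4)\rfloor$. We may assume $n\ge1$, since otherwise the right side of (3.1) exceeds $1$. As $W$ is separable, (1.3) holds for all $f\in W$ outside a single null set.

Let $S_k:=\max_{f\in V_k}|L_z(f)|$. For $k=n,2n,4n,\dots$ assign to each $f\in V_{2k}$ a point $f'\in V_k$ within uniform distance $\epsilon_k$. The losses $(f(x)-y)^2$ and $(f'(x)-y)^2$ differ by at most $2M\epsilon_k$. Apply Lemma 3.1 to these differences with $s=\sqrt{2k/m}$, and to the losses of the elements of $V_n$ with $s=\sqrt{n/m}$. Outside an event of probability at most
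$$
2\sum_{j\ge0}(2/e)^{2^jn}\le8(2/e)^n\le8e^{-n/4}\le11\exp\Bigl(-\frac{m\eta^2}{256M^4}\Bigr)
$$
we obtain
$$
S_n\le2M^2\sqrt{n/m}\le\eta/4,\qquad S_{2k}\le S_k+4M\epsilon_k\sqrt{2k/m}\quad(k=n,2n,4n,\dots).
$$

Iterate until the index first becomes at least $m$. Passing from that net to all of $W$ adds at most $4M\epsilon_m$. Since the entropy numbers are nonincreasing,
$$
\epsilon_m\le\Omega_m,\qquad\epsilon_k\sqrt k\le2\sum_{k/2<i\le k}\epsilon_i/\sqrt i .
$$
The ranges $k/2<i\le k$ that occur are disjoint and lie in $[1,m]$. Therefore
$$
\sup_{f\in W}|L_z(f)|\le\eta/4+(8\sqrt2+4)M\Omega_m\le\eta/2.\qquad\square
$$

*Proof of Theorem 3.1.* By (1.2) there is $K=K(M,D,r)$ such that, in cases (i), (ii), (iii) respectively, $64M\Omega_m$ is at most
$$
Km^{-1/2},\qquad Km^{-1/2}(1+\ln m),\qquad Km^{-r}.
$$

(i) For $\eta\ge Km^{-1/2}$ apply (3.1). Replacing $11$ by $11\exp(K^2/(256M^4))$ makes the bound trivially true for smaller $\eta$.

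(ii) Put $u:=\sqrt m\,\eta/\lambda$. Since $M/\eta\le e^\lambda$, we have $\sqrt m\le(u/M)e^{2\lambda}$. For $u$ larger than a constant depending on $M$ and $D$, it follows that
$$
K(1+\ln m)\le K\lambda\bigl(5+2\ln(u/M)\bigr)\le\lambda u=\sqrt m\,\eta .
$$
Thus (3.1) applies, and it remains to note that $m\eta^2\ge u^2$.

(iii) If $m\eta^{1/r}\ge K^{1/r}$, then (3.1) applies. For $\eta\le M^2$ use $\eta^2\ge M^{4-2/r}\eta^{1/r}$. For $\eta>M^2$ we have $p(\eta)=0$, because all the errors lie in $[0,M^2]$ almost surely. $\square$

**Remark 3.1.** Let $M>2$, and let $W$ consist of the constants $0$ and $M$. Let $y=M$ with probability $1/4$ and $y=0$ otherwise. With probability at least $4^{-m}$ we have $f_{z,W}=M$, and then $\mathcal E(f_{z,W})-\mathcal E(f_W)=M^2/2>M$. So $p(\eta)$ does not tend to $0$ as $\eta\to M$, and (ii) cannot hold for all $\eta$ with an untruncated logarithm.
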